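# How Many Copies of Each Example Does Boosting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting combines classifiers of small advantage $\gamma$ into one of error $\epsilon$. When the classifiers are probabilistic, or are measurements on unknown quantum states, every evaluation consumes a copy of the example. AdaBoost then uses on the order of $\gamma^{-2}\ln(1/\epsilon)$ copies of each training example. We prove that $\Theta(\gamma^{-1/2}\ln(1/\epsilon))$ copies are necessary and sufficient, and we find the exact exponent of the optimal error. Above this threshold we determine the required number of examples up to polynomial factors, both for copies and for coherent access to the state preparation. For boosting by filtering with a black-box weak learner, we compute the optimal error exactly in both models. There, coherent access gives a quadratic speedup over every filter that measures copies.

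*Introduction—* A learning machine is often able to find a rule that is slightly better than guessing, long before it can find an accurate one. Schapire showed that the first ability implies the second [1], and the boosting algorithms of Freund and Schapire made this practical [2,3]. These algorithms evaluate many classifiers on the same example in order to decide how much weight it deserves.

For quantum data, repeated evaluation has a physical cost. An unknown state cannot be cloned, and a source that fluctuates may emit only a few copies of one state before moving to the next. Wang, Ma, Hsieh and Yung [4] extended AdaBoost to probabilistic classifiers and quantum measurements, using one copy of the example per round. They also observed that training then depends only on finitely many moments of the ensemble. This raises a basic question: how many copies, or moments, does boosting need?

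Later quantum boosting algorithms improve the running time on classical examples, which can be reused freely [5–7]. Recent studies count measurement shots in boosting [8] and divide a shot budget among training states [9]. Without a margin assumption, some classes of finite VC dimension cannot be learned with any number of copies per example [10]. At prediction time, a single copy does not permit gap amplification [11]. In the classical setting, Ref. [12] learns from noisy data using a random and unbounded number of copies per example. To our knowledge, the number of copies needed for boosting has not been determined.

In this Letter we determine it. The answer is the fourth root of what AdaBoost uses, at fixed error. We also find the price of the saving in additional examples, and the extent to which quantum coherence lowers that price.

Several of our tools have a long history. The growth of Chebyshev polynomials just outside an interval is used in Refs. [13,14], and moment matching in Refs. [15–17]. Cube-root exponents from complex analysis appear in population recovery [18]. The view of boosting as gradient descent is from Ref. [19], and unbiased estimation of polynomial losses from noisy copies is used in Ref. [12].

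*Binary Classification—* An example is a finite-dimensional state $\rho$ with a label $y=\pm1$, drawn from an unknown ensemble. We are given $T\ge2$ basis classifiers. Each is a two-outcome measurement, written as an observable $-I\le H_t\le I$. The margin of $H_t$ on an example is
$$f_t=y\,\mathrm{tr}(H_t\rho),$$
so $H_t$ is correct with probability $(1+f_t)/2$. Classical probabilistic classifiers are the commuting case.

We make the usual weak learning assumption with advantage $0<\gamma<1$. For every bounded weight $W(\rho,y)\ge0$,
$$\max_t\ \mathbb E[W\,(f_t-\gamma)]\ge0. \tag{1}$$
Equivalently, some convex combination of the $H_t$ has margin at least $\gamma$ almost surely. To see this, separate the convex cone of vectors $(\mathbb E[W(f_t-\gamma)])_t$ from the open negative orthant.

The learner receives $N$ independent labelled examples, in one of two forms.

* With **copy access**, it receives $\rho^{\otimes k}$ for each example and may measure all its data jointly.
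* With **coherent access**, it may make at most $k$ calls per example to a unitary $U$ that prepares a purification of $\rho$. Inverse and controlled calls are allowed. One call yields one copy.

The learner succeeds if, with probability at least $0.99$, it outputs a classifier of error at most $\epsilon$. Our algorithms output measurements on finitely many copies of the test state. The lower bounds of Theorems 1, 2, 3 and 5 hold even if the classifier is given a full description of the test state.

Let $N_k$ be the least $N$ that suffices for every list of $T$ classifiers and every ensemble satisfying (1). Let $\epsilon_k$ be the infimum of the errors for which $N_k$ is finite. We write $\lambda=\ln(1/\epsilon)$, and $\mathcal T_k$ denotes the Chebyshev polynomial of degree $k$.

*Conventional AdaBoost—* AdaBoost weights an example by the exponential of minus its accumulated vote. After $k$ rounds its error is at most $(1-\gamma^2)^{k/2}$ [3]. In the probabilistic version [4], the weight depends on one outcome from each earlier round, so round $k$ uses $k$ copies of the same example. This guarantees an error exponent of about $\gamma^2/2$ per copy, and error $\epsilon$ at $k\approx2\lambda/\gamma^2$.

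*Probabilistic Boosting—* We separate the number of copies from the number of rounds. The algorithm keeps a mixture $G$ of basis classifiers and a fair coin, with margin $f=y\,\mathrm{tr}(G\rho)$. Measuring $G$ on $k$ copies and multiplying by $y$ gives independent signs $s_1,\dots,s_k$ of mean $f$. Hence every polynomial in $f$ of degree at most $k$ has an unbiased estimator.

Call such a polynomial $q$ *admissible* if its secant weight
$$w(f)=\frac{q(f)-q(\gamma)}{\gamma-f} \tag{2}$$
is nonnegative on $[-1,1]$. The weight has degree at most $k-1$, which leaves one copy for testing a new classifier. Its estimator may be negative, since assumption (1) needs only the mean to be nonnegative.

For $B\ge1$, we say that $q$ has *size* at most $B$ in the following cases. With copy access, $q(f)=\mathbb E\,\hat q(s_1,\dots,s_k)$ for some function with $|\hat q|\le B$. With coherent access, we require only $|q|\le B$ on $[-1,1]$.

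> **Algorithm 1: Secant boosting**
>
> 1. Set $G=0$ and $\eta=\delta/(16k^4B)$.
> 2. Estimate $\mathbb E\,q(f)$ to within $\delta/4$. If the estimate is at most $q(\gamma)+3\delta/4$, output $G$.
> 3. Find $t$ with $\mathbb E[w(f)(f_t-\gamma)]\ge-\delta/4$.
> 4. Set $G\leftarrow(1-\eta)G+\eta H_t$ and return to step 2 with fresh examples.

**Lemma 1.** *Let $q$ be admissible of size at most $B$, and let $0<\delta\le1$. With probability $0.99$, Algorithm 1 outputs a mixture with $\mathbb E\,q(f)\le q(\gamma)+\delta$, using $(2kB/\delta)^{O(1)}\log^2T$ examples.*

The proof is in the appendix, and it does not need $q$ to be convex. We may therefore use the oscillating loss
$$q(f)=1+\mathcal T_k\!\left(\frac{1+\gamma-2f}{1-\gamma}\right). \tag{3}$$
It lies in $[0,2]$ for $f\ge\gamma$, equals $2$ at $f=\gamma$, and grows rapidly as $f$ decreases from $\gamma$. In particular it is admissible.

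**Theorem 1 (Optimal error).** *In both access models, for all $k\ge1$, $T\ge2$ and $0<\gamma<1$,*
$$\frac1{2\,\mathcal T_k\!\left(\frac{1+3\gamma}{1-\gamma}\right)}\ \le\ \epsilon_k\ \le\ \frac1{1+\mathcal T_k\!\left(\frac{1+\gamma}{1-\gamma}\right)}. \tag{4}$$
*For fixed $T$ and $\gamma$, the exponent of the lower bound is exact:*
$$\lim_{k\to\infty}\frac1k\ln\frac1{\epsilon_k}=\operatorname{arccosh}\frac{1+3\gamma}{1-\gamma}. \tag{5}$$
*The lower bound holds already for pure product states of two qubits.*

For small $\gamma$, the exponent (5) is about $2\sqrt{2\gamma}$. By (4), the best attainable advantage $1-2\epsilon_k$ is $\Theta(\min\{1,k^2\gamma\})$.

Training can thus use far fewer copies per example than prediction. Even with a known classifier, telling bias $\gamma$ from bias $-\gamma$ takes $\Omega(\lambda/\gamma^2)$ copies when $\gamma$ and $\epsilon$ are small. The next theorem gives the cost of this saving.

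**Theorem 2 (Sample complexity for copy access).** *There is an absolute constant $C$ such that the following holds for $\gamma\le1/2$, $\epsilon\le10^{-5}$ and $T\ge2/\gamma$. If $k\le\lambda/(8\sqrt\gamma)$, then $N_k=\infty$. If $k\ge C\lambda/\sqrt\gamma$, then*
$$\ln N_k=\Theta\!\left(\Big(\frac{\lambda^4}{k\gamma^2}\Big)^{1/3}+\ln\frac{\ln T}{\gamma\epsilon}\right). \tag{6}$$

The algorithm splits the copies into $L$ blocks and takes a majority in each block. This raises the margin to about $\gamma\sqrt{k/L}$. It then applies a Chebyshev loss of degree $L$, at a cost of $e^{O(L)}$ examples. The lower bound shows that collective measurements cannot improve the order of this exponent.

*Quantum Boosting—* With coherent access, amplitude amplification [20] raises the margin of a block to about $\gamma k/L$. This changes the tradeoff, while the threshold stays where it was.

**Theorem 3 (Sample complexity for coherent access).** *With coherent access, Theorem 2 holds with (6) replaced by*
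$$\ln N_k=\Theta\!\left(\frac{\lambda^2}{k\gamma}+\ln\frac{\ln T}{\gamma\epsilon}\right). \tag{7}$$

Fix $\epsilon$ and let $\ln T$ be at most polynomial in $1/\gamma$. Then polynomially many examples suffice exactly when $k=\Omega(\gamma^{-2}/\ln^3(1/\gamma))$ with copies, and exactly when $k=\Omega(\gamma^{-1}/\ln(1/\gamma))$ with coherent access.

Coherence does move the threshold in the setting of Refs. [1,2], where a weak learner must be handed actual samples of the reweighted ensemble. A *filtering booster* has no list of classifiers. It applies a test that uses $k-1$ copies or calls to each example, and passes one more copy of every accepted example to the weak learner. We model the weak learner as an oracle that, for any reweighting, returns some observable of advantage at least $\gamma$.

The booster may repeat this with new tests, and may spend other examples on estimation. Its final classifier may depend on a test state only through the values $\mathrm{tr}(H\rho)$ of the returned observables.

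**Theorem 4 (Optimal filtering).** *For all $k\ge1$ and $0<\gamma<1$, the infimum of the errors that a filtering booster can guarantee is*
$$\frac12\left[1+\frac{k\gamma}{(1-\gamma)^k(1-1/k)^{k-1}}\right]^{-1}\quad\text{with copy access}, \tag{8}$$
$$\frac12\operatorname{sech}^2\!\big(k\operatorname{artanh}\sqrt\gamma\big)\quad\text{with coherent access}. \tag{9}$$
*Here $0^0=1$.*

While the optimal advantage is small, it grows as $ek\gamma$ with copies and as $k^2\gamma$ with coherent access. For small $\gamma$ and $\epsilon$, filtering therefore needs $\Theta(\lambda/\gamma)$ copies but only $\Theta(\lambda/\sqrt\gamma)$ calls.

The speedup comes from interference. The secant weight of (3) has zeros inside $(\gamma,1)$ when $k\ge3$. A coherent test can make its acceptance amplitude vanish at those margins. A nontrivial test on the signs $s_j$ cannot.

*Quantum Learning—* Suppose a class of labelled quantum states has a weak learner of advantage $\gamma$ whose output has $r$ bits. Then (1) holds with $T=2^r$. By Lemma 1, the class is strongly learnable from $O(\lambda/\sqrt\gamma)$ copies per example, with a sample size quadratic in $r$ and independent of the dimension.

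Conversely, the two-qubit problem behind Theorem 1 is weakly learnable from single copies. Estimating the advantages of its two classifiers yields one of advantage $\gamma/2$. So $\Theta(\lambda/\sqrt\gamma)$ is the number of copies at which weak learnability begins to imply strong learnability for quantum data.

The result also sharpens the use of designs proposed in Ref. [4]. Suppose a weighted training set reproduces the moment $\mathbb E[\rho^{\otimes k}\otimes|y\rangle\langle y|]$. It then reproduces the expectation of the loss (3) for every $G$. By Lemma 2 below, any $G$ with margin $\gamma$ on that set yields error arbitrarily close to (9), or smaller, on the whole ensemble. Labelled designs of strength $O(\lambda/\sqrt\gamma)$ therefore suffice. The two ensembles in the proof of Theorem 1 show that this order is necessary.

Because (3) is very large at negative margins, it is sensitive to outliers. This sensitivity cannot be avoided.

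**Theorem 5 (Outliers).** *There is an absolute constant $C'$ such that the following holds for $\gamma\le1/2$, $\epsilon\le10^{-5}$ and $0<\theta\le\epsilon^{C'}$. Replace (1) by the assumption that some mixture has margin at least $\gamma$ with probability at least $1-\theta$. In both access models, the least $k$ for which error $\epsilon$ is attainable is*
$$\Theta\!\left(\frac\lambda{\sqrt\gamma}+\frac{\lambda^2}{\gamma\ln(1/\theta)}\right).$$

*Discussion and Conclusion—* We have determined how often a boosting algorithm must use each training example. Table I collects the results.

**Table I.** Order of the number of uses per example. The last two rows are optimal. The last column is for fixed $\epsilon$ and $\ln T\le\mathrm{poly}(1/\gamma)$.

| Method | Unlimited examples | Filtering | Polynomially many examples |
|---|---|---|---|
| AdaBoost | $\lambda/\gamma^2$ | $\lambda/\gamma^2$ | $\gamma^{-2}$ |
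| Copy access | $\lambda/\sqrt\gamma$ | $\lambda/\gamma$ | $\gamma^{-2}/\ln^3(1/\gamma)$ |
| Coherent access | $\lambda/\sqrt\gamma$ | $\lambda/\sqrt\gamma$ | $\gamma^{-1}/\ln(1/\gamma)$ |

The full saving requires exponentially many examples. With polynomially many, Theorem 2 shows that the $\gamma^{-2}$ copies used by AdaBoost are optimal up to a factor $\ln^3(1/\gamma)$, and Theorem 3 gives a nearly quadratic quantum speedup. One constant remains open: when $T$ grows with $k$, the exponents in (4) differ by a factor of about $\sqrt2$ for small $\gamma$.

## Appendix A: Proof of Lemma 1

We use two classical inequalities [21]. Let $g$ be a polynomial of degree at most $k$ with $|g|\le1$ on $[-1,1]$. Markov's inequality gives $|g'|\le k^2$ on that interval. Bernstein's growth estimate gives, for all complex $z$,
$$|g(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^k\le e^{k|z|}. \tag{10}$$

**Number of rounds.** Put $M=k^2B$. By the mean value theorem and Markov's inequality, $0\le w\le M$ and $|w'|\le k^2M$ on $[-1,1]$.

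Assume that the estimates are accurate. If the algorithm stops, its output has the claimed loss. Otherwise $\mathbb E\,q(f)\ge q(\gamma)+\delta/2$. Step 3 has a solution by (1), and (2) gives
$$\mathbb E[w(f)(f_t-f)]=\mathbb E[w(f)(f_t-\gamma)]+\mathbb E\,q(f)-q(\gamma)\ge\delta/4.$$
Let $\Phi=\mathbb E\int_{-1}^fw(u)\,du$, which lies in $[0,2M]$. Since $|f_t-f|\le2$, step 4 increases $\Phi$ by at least
$$\eta\delta/4-2\eta^2k^2M=\eta\delta/8.$$
There are therefore at most $256k^6B^2/\delta^2$ updates.

**Estimators from copies.** Extend $\hat q$ multilinearly to $[-1,1]^k$, so that $q(f)=\hat q(f,\dots,f)$. Change the arguments from $\gamma$ to $f$ one at a time. The resulting telescoping sum shows that
$$\hat w=-\sum_{j=1}^k(\partial_j\hat q)(s_1,\dots,s_{j-1},\gamma,\dots,\gamma)$$
has mean $w(f)$. It uses $k-1$ copies and satisfies $|\hat w|\le kB$.

**Estimators from coherent calls.** Let $V$ call $U$ once and run a unitary dilation of the measurement $G$, recording $y$ times the outcome in a qubit. Let $Z$ be the Pauli operator of that qubit, and put
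$$Q=V^\dagger ZV,\qquad S=2|0\rangle\langle0|-I.$$
Then $\langle0|Q|0\rangle=f$. Write $f=\cos\phi$.

Both reflections preserve the span of $|0\rangle$ and $Q|0\rangle$, and $SQ$ rotates its Bloch sphere by $2\phi$. In the state $(SQ)^i|0\rangle$ we have $\langle S\rangle=\cos2i\phi$ and $\langle Q\rangle=\cos(2i+1)\phi$. Applying $Q$ costs two calls, and measuring it costs one. So $j$ calls produce a sign of mean $\mathcal T_j(f)$.

Expand $w=\sum_{j<k}c_j\mathcal T_j$, where $|c_j|\le2M$. Choose $j$ uniformly and multiply the corresponding sign by $kc_j$. This gives an unbiased estimator with $|\hat w|\le2kM$ from at most $k-1$ calls. The same method estimates $q$.

**Steps 2 and 3.** Step 2 follows from Hoeffding's inequality. For step 3 we use quantum threshold search [22]. Given observables $0\le A_t\le I$ for $t\le T$ and a threshold $\tau$, it either returns $t$ with $\langle A_t\rangle>\tau-\zeta$, or reports that all $\langle A_t\rangle\le\tau$. It is correct with probability $1-p$ and uses
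$$O\big((\log^2T+\log(1/p))\log(1/p)/\zeta^2\big)$$
copies of the state, in any dimension.

Apply it to the state consisting of $\hat w$, $y$ and the last copy of the example, with
$$A_t=\frac12+\frac{\hat w\,(yH_t-\gamma)}{8kM},\qquad\zeta=\frac\delta{64kM},\qquad\tau=\frac12-\zeta.$$
By (1), some $\langle A_t\rangle\ge1/2$. The search therefore returns an index with $\langle A_t\rangle>1/2-2\zeta$, as step 3 requires. A union bound over the rounds completes the proof. ∎

Estimating each $\langle A_t\rangle$ separately avoids collective measurements and replaces $\log^2T$ by $T\log T$.

The next lemma turns a small loss into a classifier.

**Lemma 2.** *Suppose $q\ge0$ on $[-1,1]$ and $q(0)>0$. Suppose also that $q$ is convex on $[-1,b]$ with $q(b)=0$, for some $b\in(0,1]$. For every $G$ and $\delta>0$, finitely many measurements of $G$ give a classifier of error at most $\mathbb E\,q(f)/(2q(0))+\delta$.*

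*Proof.* The tangent to $q$ at $0$ lies below $q$ on $[-1,b]$. It is nonpositive at $b$, so it is decreasing and stays nonpositive beyond $b$.

Let $\varphi(f)$ be $\frac12+\frac{q'(0)}{2q(0)}f$ clipped to $[0,1]$. Then $\varphi\le q/(2q(0))$ and $\varphi(f)+\varphi(-f)=1$. The rule that outputs $-1$ with probability $\varphi(\mathrm{tr}\,G\rho)$ has error $\mathbb E\,\varphi(f)$. Since $\varphi$ is Lipschitz, we may replace $\mathrm{tr}\,G\rho$ by an empirical mean at cost $\delta$. ∎

## Appendix B: Two-Qubit Examples

Set $a=2$ for copy access and $a=1$ for coherent access. Take $H_1=Z\otimes I$ and $H_2=I\otimes Z$, repeated as needed to fill the list.

An *example with margins* $(f_1,f_2)$ has a uniform label $y$ and state $U|00\rangle$. Here $U=U_1\otimes U_2$, with
$$U_i=D_i\begin{pmatrix}c_i&-s_i\\ s_i&c_i\end{pmatrix}D_i',\qquad c_i=\sqrt{\frac{1+yf_i}2},\quad s_i=\sqrt{\frac{1-yf_i}2}.$$
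The matrices $D_i,D_i'$ are independent uniformly random diagonal unitaries.

**Lemma 3.** *Consider a procedure that uses such an example at most $k$ times and whose other inputs are independent of it. Fix one margin, and let $g$ be the acceptance probability as a function of the other. Then $g$ is a polynomial of degree at most $k$, and $|g(z)|\le e^{k|z|^a}$ for all complex $z$. With copy access,*
$$g(f)=\sum_{j=0}^kp_j\binom kj\Big(\frac{1+f}2\Big)^j\Big(\frac{1-f}2\Big)^{k-j},\qquad0\le p_j\le1. \tag{11}$$

*Proof.* With copies, averaging over the phases turns the $k$ copies of a qubit into a binomial mixture of Dicke states. This gives (11) for each label, and hence for the average over labels. It follows that
$$|g(z)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^k\le(1+|z|^2)^{k/2}.$$

With coherent access, each amplitude has degree at most $k$ in $(c_i,s_i)$, so the probability has degree at most $2k$. A sign change of $c_i$ or of $s_i$ can be absorbed into $D_i,D_i'$. The averaged probability is therefore a polynomial of degree at most $k$ in $c_i^2$ and $s_i^2$, and hence in $f_i$. It lies in $[0,1]$ on $[-1,1]$, so (10) applies. ∎

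**Two ensembles.** Fix an integer $L\ge1$ and $\gamma<R\le1$. Let $\ell(f)=1+2(\gamma-f)/(R-\gamma)$. Define nodes $\gamma=u_0<\dots<u_L=R$ by $\ell(u_j)=\cos(\pi j/L)$.

The Lagrange weights for evaluation at $-\gamma$ are
$$\mu_j=\prod_{i\ne j}\frac{u_i+\gamma}{u_i-u_j}.$$
They have signs $(-1)^j$, and $\mu_0\ge1$. The signed measure $\sigma=\delta_{-\gamma}-\sum_j\mu_j\delta_{u_j}$ annihilates all polynomials of degree at most $L$. Applying it to $\mathcal T_L\circ\ell$ gives
$$\Lambda:=\sum_j|\mu_j|=\mathcal T_L\Big(1+\frac{4\gamma}{R-\gamma}\Big). \tag{12}$$

Define a distribution of margins by
$$mP_1=\delta_{(\gamma,-\gamma)}+\sum_{j\text{ odd}}|\mu_j|\,\delta_{(\gamma,u_j)}+\sum_{j\ge2\text{ even}}\mu_j\,\delta_{(u_j,\gamma)},$$
where $m=1+\Lambda-\mu_0\in[1,\Lambda]$. Let $P_2$ be $P_1$ with the coordinates exchanged. Under $P_i$ we always have $f_i\ge\gamma$, so (1) holds. Moreover,
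$$m(P_1-P_2)=\delta_\gamma\otimes\sigma-\sigma\otimes\delta_\gamma, \tag{13}$$
because the two terms at $(\gamma,\gamma)$ cancel.

**Lemma 4.** *Suppose $\epsilon<1/(2\Lambda)$. Suppose also that $|\sigma(g)|\le\kappa$ for every polynomial $g$ of degree at most $k$ with $|g(z)|\le e^{k|z|^a}$. Then a learner that succeeds on both ensembles has $2\kappa N\ge0.98$.*

*Proof.* The atom $(\gamma,-\gamma)$ with label $y$ and the atom $(-\gamma,\gamma)$ with label $-y$ produce the same distribution of $U$. So the errors of any classifier under $P_1$ and $P_2$ sum to at least $1/m>2\epsilon$.

Run the learner, and accept if its output has error at most $\epsilon$ under $P_1$. This accepts with probability at least $0.99$ under $P_1$ and at most $0.01$ under $P_2$. Now change the examples from $P_1$ to $P_2$ one at a time. By (13) and Lemma 3, each change moves the acceptance probability by at most $2\kappa$. ∎

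## Appendix C: Proof of Theorem 1

**Lower bound.** Take $L=k$ and $R=1$ in Appendix B. Then Lemma 4 applies with $\kappa=0$, and (12) gives the left side of (4).

**Upper bound.** The loss (3) is admissible, and its size is bounded in terms of $k$ and $\gamma$. The polynomial $\mathcal T_k$ equals $-1$ at $\cos(\pi/k)$ and is convex to the right of that point. So Lemma 2 applies. Together with Lemma 1 it gives error at most $(2+\delta)/(2q(0))+\delta$. Letting $\delta\to0$ proves the right side of (4).

**Exact exponent.** Fix $0<\beta<\gamma/3$ and a finite $\beta$-net $\mathcal N$ of the probability simplex in the $\ell_1$ norm. Some $\alpha^*\in\mathcal N$ has margin at least $\gamma-\beta$ almost surely.

Let $q$ be the loss (3) with $\gamma-\beta$ in place of $\gamma$. For every $\alpha\in\mathcal N$, estimate $\mathbb E\,q(f_\alpha)$ to within $1/2$, where $f_\alpha=\sum_t\alpha_tf_t$. Keep $\alpha$ if the estimate is at most $5/2$. Then $\alpha^*$ is kept, and every kept $\alpha$ has $\mathbb E\,q(f_\alpha)\le3$.

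On a test state, estimate every $\mathrm{tr}(H_t\rho)$ to within $\beta$, with arbitrarily small failure probability. Among the kept mixtures, choose the one whose estimated value has the largest modulus, and output its sign.

That modulus is at least $\gamma-2\beta$, because $\alpha^*$ is kept. A wrong answer therefore implies $f_\alpha\le-\gamma+3\beta$ for some kept $\alpha$. Since $q\ge0$, a union bound gives
$$\epsilon_k\le\frac{3|\mathcal N|}{\mathcal T_k\!\left(\frac{1+3\gamma-7\beta}{1-\gamma+\beta}\right)}.$$
The net does not depend on $k$. Let $k\to\infty$ and then $\beta\to0$. With the lower bound, this proves (5). ∎

## Appendix D: Proof of Theorems 2 and 3

Define $\xi$ by
$$\xi^{2a-1}=\frac{\lambda^{2a}}{k\gamma^a}.$$
This is the first term of (6) when $a=2$, and of (7) when $a=1$. Note that $(\xi/k)^{2a-1}=(\lambda^2/k^2\gamma)^a$.

We use $\mathcal T_L(1+x)\le e^{L\sqrt{2x}}$ for $x\ge0$, and $\mathcal T_L(1+x)\ge\frac12\,2^{L\sqrt x}$ for $0\le x\le1$.

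**Impossibility.** If $k\le\lambda/(8\sqrt\gamma)$, then $\mathcal T_k(\frac{1+3\gamma}{1-\gamma})\le e^{4k\sqrt\gamma}\le\epsilon^{-1/2}$. Theorem 1 gives $\epsilon_k\ge\sqrt\epsilon/2>\epsilon$.

**Amplification of one block.** Let $n\equiv1\pmod4$ with $1\le n\le\gamma^{-a}$. We construct an odd increasing polynomial $F$ of degree $n$ with $F(1)=1$ and
$$\Delta:=F(\gamma)-F(\gamma/2)\ge\gamma n^{1/a}/20. \tag{14}$$
In both models $F(f)=\int_0^fK\big/\int_0^1K$ for a suitable kernel $K\ge0$.

For $a=2$, take $K(u)=(1-u^2)^{(n-1)/2}$. Then $F(f)$ is the mean of the majority of $n$ signs of mean $f$. We have $K\ge1/2$ on $[0,\gamma]$, and
$$\int_0^1K=\int_0^{\pi/2}\cos^nv\,dv\le\sqrt{\frac\pi{2n}}.$$
These two bounds give (14).

For $a=1$, write $n=2r-1$ with $r$ odd, and take $K(u)=(\mathcal T_r(u)/u)^2$. Since $|\mathcal T_r(u)|=|\sin(r\arcsin u)|$, we have $K\le\min\{r^2,u^{-2}\}$, so $\int_0^1K\le2r$. Also $K\ge4r^2/\pi^2$ on $[0,1/r]$, which contains $[0,\gamma]$. Thus $\Delta\ge\gamma r/\pi^2$, which gives (14).

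**Upper bound.** Let $L=\lceil900\max\{\xi,\lambda\}\rceil$. For $C$ large enough, $L\le k$. Put $x=\min\{k/L,\gamma^{-a}\}\ge1$, and choose $n\equiv1\pmod4$ with $x/5\le n\le x$. The definition of $\xi$ gives $L^2\gamma x^{1/a}\ge900\lambda^2$. By (14), $L\sqrt\Delta\ge3\lambda$.

Define
$$q(f)=1+\mathcal T_L\big(1+F(\gamma)-F(f)\big). \tag{15}$$
This polynomial is nonnegative on $[-1,1]$, admissible, and of degree $Ln\le k$. It has $q(\gamma)=2$, and for $f\le\gamma/2$,
$$q(f)\ge\tfrac12\,2^{3\lambda}\ge\tfrac12\epsilon^{-2}.$$

Write $\mathcal T_L(z)=2^{L-1}\prod_j(z-z_j)$ with $|z_j|\le1$. In (15) each of these factors has modulus at most $4$. This remains true if $F(f)$ in the $j$th factor is replaced by the majority of the $j$th block of signs. So $q$ has size at most $8^L$ in the respective model.

Apply Lemma 1 with $\delta=1$ and $Ln\le L\gamma^{-2}$ uses per example. From $(8^L/\gamma)^{O(1)}\log^2T$ examples we obtain $\mathbb E\,q(f)\le3$. Hence $\Pr[f\le\gamma/2]\le6\epsilon^2\le\epsilon/2$. A majority of $O(\lambda/\gamma^2)$ measurements of $G$ then has error at most $\epsilon$. This proves the upper bounds in (6) and (7).

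**Lower bound, first term.** Let $L$ now be any integer with
$$\lambda\le L\le\min\{k,10^{-6}\xi\}. \tag{16}$$
In Appendix B take $R=\gamma+32\gamma L^2/\lambda^2\le33\gamma L^2/\lambda^2$. Then
$$kR^a\le33^aL\,(L/\xi)^{2a-1}\le L/128,$$
so in particular $R<1$. By (12), $\Lambda\le e^{\lambda/2}<1/(2\epsilon)$.

Let $g$ be a polynomial with $|g(z)|\le e^{k|z|^a}$. On the circle $|z|=8R$ it is bounded by $e^{L/2}$. By Cauchy's estimate, its Taylor terms of degree above $L$ sum to at most $e^{L/2}8^{-L}/7$ in modulus on $[-R,R]$. The measure $\sigma$ annihilates the other terms and has total variation $1+\Lambda\le2e^{L/2}$. Hence
$$|\sigma(g)|\le\tfrac27e^L8^{-L}\le\tfrac12e^{-L}. \tag{17}$$
Lemma 4 gives $N_k\ge0.98\,e^L$.

In the range of the theorems we have $\xi\le k$. So $L=\lfloor10^{-6}\xi\rfloor$ satisfies (16) unless $\xi=O(\lambda)$. That case is covered by the second term.

**Lower bound, second term.** Learning a class of VC dimension $d\ge2$ to error $\epsilon'\le1/8$ with confidence $0.99$ requires at least $(d-1)/(32\epsilon')$ examples [23].

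Take $d$ known orthogonal states $|j\rangle$, with fixed preparation unitaries and arbitrary labels. A classical learner can simulate either access model, and rounding a randomized classifier at most doubles its error. Thus $N\ge(d-1)/(64\epsilon)$.

Assumption (1) holds for $d=\lfloor1/\gamma\rfloor$ with the classifiers $\pm|j\rangle\langle j|$. It also holds for $d=\lfloor\log_2T\rfloor$ with all diagonal sign matrices. The larger of the two choices gives $\ln N_k=\Omega\big(\ln\frac{\ln T}{\gamma\epsilon}\big)$. ∎

## Appendix E: Proof of Theorem 4

**Upper bounds.** Suppose a test accepts with probability proportional to $w(f)$. Then the weak learner performs step 3 of Algorithm 1. Whenever that step is reached, $\mathbb E[w(f)(\gamma-f)]\ge\delta/2$. So $\mathbb E\,w(f)\ge\delta/4$, and the acceptance rate is bounded below. The bound on the number of rounds is unchanged.

For copy access, put
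$$b=\gamma+\frac{1-\gamma}k,\qquad h=(b-\gamma)(1-b)^{k-1}=\frac{(1-\gamma)^k}k\Big(1-\frac1k\Big)^{k-1}.$$
The number $h$ is the maximum of $(f-\gamma)(1-f)^{k-1}$ on $[-1,1]$. Hence
$$q(f)=h+(\gamma-f)(1-f)^{k-1}$$
is nonnegative and vanishes at $b$. Its secant weight is $(1-f)^{k-1}$. This is realized by accepting when $k-1$ measurements of $G$ are all wrong.

For $k=1$ the loss is linear. For $k\ge2$,
$$q''(f)=(k-1)(1-f)^{k-3}\big[2(1-f)-(k-2)(f-\gamma)\big].$$
The bracket decreases in $f$ and equals $1-\gamma$ at $b$. So $q$ is convex on $[-1,b]$. Lemma 2 gives error bounds tending to $q(\gamma)/(2q(0))=h/(2(h+\gamma))$, which is (8).

For coherent access, use the loss (3). The identity
$$\frac{\mathcal T_k(x)-1}{x-1}=2^{k-1}\prod_{j=1}^{k-1}\Big(x-\cos\frac{2\pi j}k\Big)$$
shows that $w$ is a positive multiple of a product of $\lfloor(k-1)/2\rfloor$ factors $(f-u)^2$, with $u\in(\gamma,1)$. When $k$ is even there is one further factor $1-f$, which is realized by one wrong measurement.

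Each factor $(f-u)^2$ is realized with two calls by a linear combination of unitaries [24]. Prepare a control qubit in the state $(|0\rangle+\sqrt u\,|1\rangle)/\sqrt{1+u}$ and a fresh register in $|0\rangle$. Apply the reflection $Q$ of Appendix A if the control is $0$, and apply $-I$ otherwise. The amplitude for finding both systems in their initial states is $(f-u)/(1+u)$.

Accept when all these tests succeed, which uses $k-1$ calls. As in Appendix C, the error bounds tend to $1/(1+\mathcal T_k(\frac{1+\gamma}{1-\gamma}))$. This equals (9), because $\frac{1+\gamma}{1-\gamma}=\cosh(2\operatorname{artanh}\sqrt\gamma)$.

**Lower bounds.** Use two-qubit examples with $f_2=\gamma$ and with $f_1$ drawn from a distribution $\nu$. The weak learner returns $H_1$ whenever it has advantage at least $\gamma$, and $H_2$ otherwise.

Let $g(f_1)$ be the acceptance probability of a test. We choose $\nu$ so that every test satisfies
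$$\mathbb E_\nu[(f_1-\gamma)\,g(f_1)]\ge0. \tag{18}$$
The booster then receives only $H_1$. Its classifier errs with probability $1/2$ when $f_1=0$, so its error is at least $\nu(\{0\})/2$.

For copy access, take $\nu=(h\,\delta_0+\gamma\,\delta_b)/(h+\gamma)$. Equation (11) with $k-1$ copies gives $g(b)\ge(1-b)^{k-1}g(0)$. This proves (18) and the bound (8).

For coherent access, take the nodes $u_j$ of Appendix B with $L=k$ and $R=1$. Let $\mu_j'$ be the Lagrange weights for evaluation at $0$. They have signs $(-1)^j$ and sum to $1$. Their absolute values sum to $\Lambda'=\mathcal T_k(\frac{1+\gamma}{1-\gamma})$. So
$$\nu=\frac2{1+\Lambda'}\Big(\delta_0+\sum_{j\text{ odd}}|\mu_j'|\,\delta_{u_j}\Big)$$
is a probability distribution. By Lemma 3, $(f-\gamma)g(f)$ has degree at most $k$. Its expectation under $\nu$ therefore equals
$$\frac2{1+\Lambda'}\sum_{j\text{ even}}\mu_j'\,(u_j-\gamma)\,g(u_j)\ge0.$$
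This proves (18) and the bound (9). ∎

## Appendix F: Proof of Theorem 5

**Upper bound.** Use the polynomial (15) with $a=1$. It satisfies $0\le q\le8^L$ on $[-1,1]$, with $L=O(\lambda+\lambda^2/(k\gamma))$. Like any polynomial of degree at most $k$, it can be estimated from $k$ copies per example, given enough examples.

Take $C'$ large, and let $k$ be a sufficiently large multiple of the stated expression. Then $8^L\theta\le1$, so the promised mixture has $\mathbb E\,q(f)\le3$. A search over a fine net finds a mixture with $\mathbb E\,q(f)\le4$. For that mixture $\Pr[f\le\gamma/2]\le8\epsilon^2\le\epsilon/2$, and a majority vote has error at most $\epsilon$.

**Lower bound.** The case $k\le\lambda/(8\sqrt\gamma)$ is excluded in Appendix D. Otherwise put $L=\lceil\ln(1/\theta)\rceil$ and suppose $k\le10^{-6}\lambda^2/(\gamma L)$. With $a=1$ we have $L\le10^{-6}\xi$ and $\xi<64k$, so (16) holds.

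By (10) and (17), $\sigma$ has norm at most $\theta$ as a functional on polynomials of degree at most $k$, with the supremum norm on $[-1,1]$. By the Hahn–Banach and Riesz theorems, it agrees on these polynomials with a signed measure $\tau=\tau_+-\tau_-$ of total variation at most $\theta$.

Let $P_1'$ be the normalization of
$$mP_1+\delta_\gamma\otimes\tau_-+\tau_+\otimes\delta_\gamma,$$
and let $P_2'$ be $P_1'$ with the coordinates exchanged. Under $P_i'$ we have $f_i\ge\gamma$ except with probability at most $\theta$.

The difference $P_1'-P_2'$ is proportional to (13) with $\sigma-\tau$ in place of $\sigma$. By Lemma 3, no number of examples distinguishes the two ensembles. The oppositely labelled atoms have mass at least $1/(m+1)\ge\sqrt\epsilon/2>2\epsilon$. As in Lemma 4, no learner succeeds on both. ∎
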